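# Efficiency in Every Equilibrium for Dynamic Markets with Interdependent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage mechanisms achieve efficiency with interdependent values by asking agents to report the values they experienced. An agent has no stake in this report, so the efficient equilibrium can coexist with worthless ones. We determine the welfare that can be guaranteed in *every* equilibrium, in any finite dynamic market with arbitrary interdependence and arbitrarily correlated types. It equals the optimal welfare of a non-strategic controller who sees a canonical summary of each agent's history. It is approached by mechanisms in which a single strategy profile survives iterated strict dominance.

When types are redrawn in each round, this guarantee can be zero. We show that any amount of persistence changes the answer. For independent persistent types and monotone values, the guarantee is the first best at every discount factor, with exact budget balance if there are at least three agents. In markets of task owners and resources, it approaches the first best per round as agents become patient, whatever the owners' value functions.

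## 1 Introduction

Suppose a firm sends a stream of jobs to a contractor. The contractor's quality changes over time, is known only to her, and does not affect her cost. The firm learns about it from finished work. A controller would like to assign jobs only when quality is high, but prices alone cannot make the contractor reveal it.

Jehiel and Moldovanu (2001) showed that such *interdependent values* typically rule out efficiency. Mezzetti (2004) found a way around this: ask the firm what the job was worth, and pay the contractor accordingly. Nath et al. (2011) combined his idea with the dynamic pivot mechanism of Bergemann and Välimäki (2010) to obtain an efficient mechanism for Markov types. Both results assume that an indifferent agent tells the truth. If the firm's reports are uninformative, the contractor has no reason to be informative either.

Later work has not removed this difficulty. Nath and Zoeter (2013) and Nath et al. (2015) make truthful value reports a strict best response when values are noiseless. He and Li (2016) study budget balance, and Liu (2018) replaces value reports by correlation across time. These results provide *one* efficient equilibrium. Guarantees for all equilibria are known for private values (Escobar and Toikka, 2013; Renou and Tomala, 2015; Csóka, 2021). With interdependent values, Lee and Sabourian (2009) study types drawn afresh in each period, using unbounded message sets. Penta (2015) obtains belief-free implementation when interdependence is limited.

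This paper asks how much of the efficiency obtained from value reports survives when the agents choose the equilibrium. We prove three results.

- **An exact formula (Theorem 1).** The guaranteed welfare is the value of a control problem with restricted information and no incentive constraints. Types and transitions may be dependent across agents.
- **Monotone values (Theorem 2).** If types are independent and persistent, the guarantee is the first best at every discount factor. With three or more agents the budget can be balanced exactly. No single-crossing or genericity condition on values is needed.
- **Arbitrary values (Theorem 3).** In a persistent market of task owners and resources, the loss per round vanishes as agents become patient.

Persistence helps because it makes today's value informative about tomorrow's. The firm then reveals its experience through its willingness to pay for further work, a decision in which it does have a stake.

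The closest antecedent of Theorem 1 is the static theory of virtual implementation of Abreu and Matsushima (1992a,b). We take from them the iterated refinement of information and the device of fining the first false copy of a report. What is new is the refinement for evolving types and realized values, the fact that it leaves no incentive constraint, and its analysis under persistence.

Section 2 gives the model and Section 3 bounds what any mechanism can guarantee. Section 4 attains the bound. Section 5 treats persistent types, Section 6 gives examples marking the limits of the results, and Section 7 concludes.

## 2 Model and Background

The agents are $N=\{0,\dots,n\}$, with $n\ge1$. Agent $i$ has a finite type set $\Theta_i$, and $\Theta=\prod_i\Theta_i$. The finite set $A$ of allocations contains an *idle* allocation $\emptyset$. The initial profile $\theta_1$ is drawn from a common prior. Round $t$ has two stages.

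- In stage $2t-1$, each agent privately observes $\theta_{i,t}$. The controller then chooses a public allocation $a_t$.
- In stage $2t$, each agent privately observes her value $V_{i,t}=V_i(a_t,\theta_t,\omega_t)$. Then $\theta_{t+1}$ is drawn from $F(\cdot\mid a_t,\theta_t)$.

The shocks $\omega_t$ are fresh independent draws from a fixed distribution on a finite set. We assume $V_i(\emptyset,\cdot,\cdot)=0$, fix $B>0$ with $|V_i|\le B$, and write $v_i(a,\theta)=\mathbb E_\omega V_i(a,\theta,\omega)$. Utilities are quasi-linear, with discount factor $\delta\in(0,1)$. *Welfare* is $\mathbb E\sum_t\delta^{t-1}\sum_iV_{i,t}$. Its maximum for a controller who observes the types is $W^{FB}(\delta)$.

**Mechanisms:** In each stage, a mechanism holds a fixed finite number of private exchanges with the agents, using finite message sets. It commits to randomized rules for its own messages, for allocations and for uniformly bounded payments. Anything an agent learns about payments is part of these messages. It is *budget balanced* if payments always sum to zero. We state payments in present value.

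Every such game has a Bayesian Nash equilibrium. Behavior strategies form a compact product space on which discounted payoffs are continuous, so one can take a limit of equilibria of finite truncations (Fudenberg and Levine, 1983).

**Definition 1** *(Guaranteed Welfare)*
$$G(\delta)=\sup_{\text{mechanisms}}\ \inf_{\text{equilibria}}\ \text{welfare}.$$

Let $h_i^s$ be agent $i$'s *history* through stage $s$: her types, her values and the allocations. Write $h^s=(h_i^s)_{i\in N}$. A *plan* $\alpha$ is a fixed infinite sequence of allocations, and $\mathbb P_\alpha$, $\mathbb E_\alpha$ refer to the process under that plan. We consider only *feasible* histories, those with positive probability under some plan.

The mechanisms we construct send no messages, make all payments at the end, and are idle after finitely many rounds. A pure strategy in such a mechanism assigns messages to each feasible history of the agent, so the game is finite.

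**Definition 2** *(Solvable Mechanism) Such a mechanism is **solvable** if iterated deletion of strictly dominated strategies leaves one strategy profile.*

That profile is the unique Nash equilibrium and the unique correlated equilibrium.

## 3 Stable Summaries

Agents may all ignore some of their information, and this can be self-enforcing.

A *summary* $c$ specifies, for each $i$ and $s$, a function $c_i^s$ of $h_i^s$ that determines $c_i^{s-1}$ and the allocations in $h_i^s$. Write $c^s=(c_i^s)_{i\in N}$. A *$c$-policy* chooses $a_t$, possibly at random, from $c^{2t-1}$. Let $W_c(\delta)$ be the supremum of welfare over $c$-policies.

**Definition 3** *(Stability) A summary is **stable** if, for all $i$, $s$ and $\alpha$, the forecast $\mathbb E_\alpha[X\mid h_i^s]$ is a function of $c_i^s$ whenever*

- *(S1) $X$ is a function of $c^{s+1}$; or*
- *(S2) $s=2t-1$ and $X=V_{i,t}Y$, where $Y$ is a function of $c^s$.*

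That is, what an agent discards helps her predict neither the summaries nor her own value. It may still matter greatly to other agents.

**Lemma 1** *Let $c$ be stable.*

*(a) $\mathbb E_\alpha[X\mid h_i^s]$ is a function of $c_i^s$ if $X$ is a function of $c^u$ for some $u\ge s$. The same holds if $X=V_{i,t}Y$, with $Y$ a function of $c^{2t-1}$ and $2t-1\ge s$.*

*(b) In any mechanism, suppose the other agents use their histories only through their summaries. Then any payoff that agent $i$ can obtain, she can obtain using her history only through her summary.*

**Proof:** Part (a) follows by conditioning backwards one stage at a time. Each step produces a function of $i$'s summary, to which (S1) applies at the preceding stage.

For (b), part (a) shows that $h_i^s$ and $c^u$ are independent given $c_i^s$, for $u\ge s$. Hence
$$\mathbb P_\alpha(h_i^s,c^s)=\mathbb P_\alpha(c^s)\,\mathbb P_\alpha(h_i^s\mid c_i^s)=\mathbb P_\alpha(c^s)\prod_{u\le s}\mathbb P_\alpha(h_i^u\mid h_i^{u-1},c_i^u).\tag{1}$$
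An agent who sees only her summary can sample a fictitious history online from the kernels in this product and feed it to any given strategy.

In both the real and the simulated play, consider the probability of the history fed to the strategy, the summaries, and all messages, allocations and payments so far. It equals (1) times the same factor, contributed by the strategies and the mechanism. So expected payments agree. Given these data at stage $2t-1$ and given $a_t$, the mean of $V_{i,t}$ is $\mathbb E_\alpha[V_{i,t}\mid h_i^{2t-1},c^{2t-1}]$ in the real play and $\mathbb E_\alpha[V_{i,t}\mid c^{2t-1}]$ in the simulated play. These agree by (S1) and (S2). ∎

**Lemma 2** *If $c$ is stable, every mechanism has an equilibrium with welfare at most $W_c(\delta)$.*

**Proof:** Take an equilibrium of the game in which agents observe their summaries in place of their histories. By Lemma 1(b) it is an equilibrium of the original game. Its allocations follow a $c$-policy. ∎

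## 4 A Mechanism with a Unique Equilibrium

A natural attempt to remove bad equilibria is to reward agents whose reports agree. Lemma 2 shows why this is not enough: agents can agree without being informative. Incentives must start from an agent's preferences over actual allocations. Information obtained in that way can then be used to score further reports.

### 4.1 Questions

We define summaries $c[0],c[1],\dots$ inductively. The summary $c[0]$ records only the allocations. A *question of level $k+1$* is a tuple $(i,s,\alpha,X)$ of one of two kinds:

- a *belief question*, with $X=\mathbf 1\{c[k]^{s+1}=\gamma\}$ for some $\gamma$;
- a *value question*, with $s=2t-1$ and $X=V_{i,t}\mathbf 1\{c[k]^s=\gamma\}$ for some $\gamma$.

Only the allocations of $\alpha$ made before stage $s+1$ matter, so there are finitely many questions of each level and stage. The question is posed to $i$ at stage $s$ if the allocations so far agree with $\alpha$. Its *true answer* is $\mathbb E_\alpha[X\mid h_i^s]$. The summary $c[k+1]_i^s$ records the allocations and the true answers to all questions of level at most $k+1$ posed to $i$ through stage $s$.

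For fixed $s$, these summaries induce increasingly fine partitions of a finite set, which are eventually constant. Let $c^*$ be the limit.

**Observation:** The summary $c^*$ is stable. Choose $k$ so that $c[k]$ and $c^*$ induce the same partitions at stages $s$ and $s+1$. The forecasts in Definition 3 are then linear combinations of true answers of level $k+1$, and $c_i^{*s}$ determines these.

### 4.2 Base Mechanisms

In a *base mechanism* of length $T$, each agent reports a value of $c_i^{*s}$ at every stage $s\le2T$. The report must be feasible and must agree with her previous report and with the public allocations. The mechanism sends no messages, pays at the end, and is idle after round $T$. It is *truthful* if true reporting is a Nash equilibrium. We now convert any truthful base mechanism into a solvable one.

### 4.3 The Allocation and Payment Rule

Choose $K$ so that $c[K]$ and $c^*$ agree through stage $2T$. List all questions of level $k\le K$ and stage at most $2T+K-k$, in order of level, and number them $1,\dots,M$. The indicator in a listed question is determined by the allocations and the true answers to earlier listed questions. Let $\hat I$ be that indicator computed from the answers actually given.

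**Mechanism 1** *Each agent answers the listed questions posed to her, choosing from the finite set of possible true answers. At each stage $s\le 2T$ she also submits $L$ reports for the base mechanism, forming $L$ separate copies of her report sequence. At the outset, the controller secretly draws one of the following modes.*

1. ***Test $m$**, with probability $p_m$, for $m\le M$. Let question $m$ be $(i,s,\alpha,X)$, and let $r$ be its answer.*
   - *For a belief question, follow $\alpha$ up to stage $s+1$ and charge $i$ the amount $(r-\hat I)^2$.*
   - *For a value question, follow $\alpha$ before round $t$. In round $t$ choose $\alpha_t$ with probability $\hat I\,(r+B)/(2B)$, and $\emptyset$ otherwise. Charge $i$ the amount $\delta^{t-1}r^2/(4B)$.*
2. ***Audit**, with probability $p_{M+1}$. Allocate uniformly at random for $T$ rounds. Call a copy false if it ever differs from the summary computed from its author's answers. Find the least $\ell$ such that somebody's copy $\ell$ is false. Charge $2-\ell/L$ to each agent whose copy $\ell$ is false.*
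3. ***Production $\ell$**, for $\ell\le L$, these modes sharing the remaining probability equally. Run the base mechanism on copy $\ell$.*

*All other rounds are idle. Each charge in a test or audit is divided equally among the other agents.*

The two tests are versions of the scoring rule of Brier (1950) and the random price method of Becker et al. (1964).

**Proposition 1** *For every truthful base mechanism and every $\eta>0$, the parameters can be chosen so that Mechanism 1 is solvable and a production mode is drawn with probability at least $1-\eta$. In the surviving profile, all answers and copies are true. If the base mechanism is budget balanced, so is Mechanism 1.*

**Proof:** Budget balance is immediate. We delete false answers first and false copies second.

*Answers.* Suppose all agents answer questions $1,\dots,m-1$ truthfully. Let $q$ be the true answer to question $m$. In test $m$, the respondent's expected payoff is a term independent of her answer, minus a positive multiple of $\mathbb E_\alpha(r-q)^2$. For a value question, this follows from
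$$\frac{(r+B)q}{2B}-\frac{r^2}{4B}=\frac{q^2+2Bq}{4B}-\frac{(r-q)^2}{4B}.$$
By finiteness there is $g>0$, the same for all $m$, such that correcting a strategy that ever answers question $m$ falsely gains at least $g$ in test $m$. The correction has no effect in earlier tests or in production.

Payoff differences in tests and in the audit are bounded by a constant $C$ that does not depend on $L$ or the probabilities. Choose positive probabilities with sum at most $\eta$ such that
$$C(p_{m+1}+\dots+p_{M+1})<g\,p_m\qquad(m\le M).$$
The corrected strategy then strictly dominates. By induction, only true answers survive.

*Copies.* Let $\rho>0$ be the least probability of a feasible history $h^{2T}$ in the audit mode. Let $C'$ bound payoff differences in the base mechanism, and take $L>C'/(\rho\,p_{M+1})$.

Suppose all answers, and all copies before $\ell$, are true in the surviving strategies. Let $\sigma_i$ be a surviving strategy whose copy $\ell$ is sometimes false, and let $\sigma_i'$ correct that copy. Fix surviving pure strategies of the others. Call $h^{2T}$ *bad* if $\sigma_i$ gives a false copy $\ell$ along it. Bad histories exist, and only the audit and production $\ell$ are affected by the correction.

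In the audit, nothing changes on histories that are not bad. On a bad history, the correction strictly lowers $i$'s charge and does not lower anyone else's. There are two cases.

First, suppose another agent's copy $\ell$ is false along some bad history. There the correction lowers $i$'s charge from at least $1$ to $0$. She gains at least $\rho\,p_{M+1}$ from the audit and loses at most $C'/L$ from production.

Second, suppose the others' copies $\ell$ are true along every bad history. Agent $i$'s payoff in production $\ell$ is a sum over feasible histories $h^{2T}$, in which each term depends only on the history and the copy-$\ell$ reports along it. The terms for histories that are not bad are the same under $\sigma_i$ and $\sigma_i'$. The payoff difference is therefore the same as if the others were truthful everywhere. Since the base mechanism is truthful, the correction loses nothing in production.

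In both cases $\sigma_i'$ is strictly better. Induction on $\ell$ completes the proof. ∎

We can now state the first main result.

**Theorem 1** *In every market and for every $\delta\in(0,1)$,*
$$G(\delta)=W_{c^*}(\delta)=\min_{c\ \mathrm{stable}}W_c(\delta).$$
*For every $\varepsilon>0$, some solvable mechanism has welfare at least $G(\delta)-\varepsilon$.*

**Proof:** By Lemma 2, the stability of $c^*$ and Proposition 1, it suffices to find truthful base mechanisms whose welfare approaches $W_{c^*}(\delta)$.

Take a $c^*$-policy that maximizes welfare over the first $T$ rounds. Apply it to the reports, idling if the reported profile is infeasible. Define
$$\bar V_{j,t}=\mathbb E_\alpha[V_{j,t}\mid c_j^{*2t}],$$
where $\alpha$ agrees with the realized allocations. Pay agent $i$ the amount $\sum_{t\le T}\delta^{t-1}\sum_{j\ne i}\bar V_{j,t}$, evaluated at the others' reports.

Suppose the others are truthful. By Lemma 1(b), we need only consider deviations based on $i$'s summary. Under such a deviation the allocations follow a $c^*$-policy. Now $V_{j,t}$ is a function of $h_j^{2t}$, which is independent of $c^{*2t}$ given $c_j^{*2t}$. Hence $\mathbb E[V_{j,t}\mid c^{*2t}]=\bar V_{j,t}$. Agent $i$'s expected payoff is thus the $T$-round welfare of a $c^*$-policy, and true reporting maximizes it. This maximum tends to $W_{c^*}(\delta)$ as $T\to\infty$. ∎

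**Discussion:** The base payments are Mezzetti's, with each realized value replaced by the part of it that can be elicited. Because dominance is strict and the game is finite, the solution survives all sufficiently small changes in payoffs, such as reporting costs or a slight concern for another agent's income.

**Complexity:** The number of questions, the number of copies and the payments can be very large. We make no claim of computational efficiency.

## 5 Markets with Persistent Types

We now show that under persistence a stable summary can hide little that matters.

**Assumptions:** We call a market *persistent* if the following hold.

- The initial types are independent and have full support.
- Transitions are independent: $F(\theta'\mid a,\theta)=\prod_iF_i^a(\theta_i,\theta_i')$.
- Every matrix $F_i^a$ has positive entries and is invertible.

For example, a type may be kept with any probability $\lambda\in(0,1)$ and otherwise redrawn from a distribution with full support. An irreducible continuous-time chain observed at fixed intervals also qualifies.

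For $g:\Theta\to\mathbb R$, write $(F^ag)(\theta)=\sum_{\theta'}F(\theta'\mid a,\theta)g(\theta')$. Each $F^a$ is invertible. Throughout this section the market is persistent and $c=c^*$.

### 5.1 Recovering Realized Values

Fix $j$ and $a$. Call a function $z(\theta_j,V_j)$ *readable with delay $d$* if $z(\theta_{j,t},V_{j,t})$ is a function of $c_j^{2t}$ whenever $a_t=a$ and the preceding $d$ rounds were idle. Write $\bar z(\theta)=\mathbb E_\omega z(\theta_j,V_j(a,\theta,\omega))$.

**Lemma 3** *For all $j$ and $a$ there is a readable function $z_{j,a}$ with $\bar z_{j,a}=v_j(a,\cdot)$. Moreover, for every agent $i$ and every function $Y$ of $c^{2t-1}$,*
$$\mathbb E_\alpha[\,Y\,v_j(a,\theta_t)\mid h_i^{2t-1}]\ \text{ is a function of }c_i^{2t-1}.\tag{2}$$

Stability requires an agent to retain forecasts of her own value. The lemma says that she must then retain forecasts of everybody's.

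**Proof:** Let $\mathcal T_i$ be the smallest linear space of functions on $\Theta$ that

- contains $v_i(a,\cdot)$ for every $a$;
- contains $(F^\emptyset)^d\bar z$ for every $z$ readable with delay $d$, for any agent and allocation; and
- is mapped into itself by every $F^b$.

The space is spanned by the images of the listed functions under products of the $F^b$. Evaluate such an image at $\theta_t$. Under a suitable continuation plan, the result is the conditional mean, given $h^{2t-1}$, of a future value of $i$ or of a function of a later summary. Lemma 1(a) therefore gives, for $g\in\mathcal T_i$, for $s\in\{2t-2,2t-1\}$ and for $Y$ a function of $c^s$,
$$\mathbb E_\alpha[\,Yg(\theta_t)\mid h_i^s]\ \text{ is a function of }c_i^s.\tag{3}$$

An invertible map of a finite-dimensional space into itself is onto, so $\mathcal T_i$ is closed under each $(F^b)^{-1}$. This has two consequences. First, $\bar z\in\mathcal T_i$ for every readable $z$ and every $i$. Second, for $g\in\mathcal T_j$,
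$$\mathbb E_\alpha[g(\theta_t)\mid h_j^{2t}]=\mathbb E_\alpha[((F^{a_t})^{-1}g)(\theta_{t+1})\mid h_j^{2t}]\tag{4}$$
is a function of $c_j^{2t}$.

Let $\mu$ be the stationary distribution of $F^\emptyset$. It is a product distribution with full support. For $\theta\sim\mu$, define
$$(Sg)(x,y)=\mathbb E[g(\theta)\mid\theta_j=x,\ V_j(a,\theta,\omega)=y].$$
With respect to the natural $L^2$ inner products, the adjoint of $S$ is $S^*z=\bar z$.

Idle rounds tell $j$ nothing about the others. After $d$ of them, her belief about $\theta_{-j,t}$ tends to $\mu_{-j}$ as $d\to\infty$, uniformly over histories. If $a_t=a$, the quantity (4) therefore tends uniformly to $(Sg)(\theta_{j,t},V_{j,t})$. Since $Sg$ takes finitely many values, rounding (4) recovers it exactly once $d$ is large. Thus $Sg$ is readable for every $g\in\mathcal T_j$, and $R=S^*S$ maps $\mathcal T_j$ into itself.

The function $f=v_j(a,\cdot)$ belongs to $\mathcal T_j$. It is the image under $S^*$ of $(x,y)\mapsto y$, so it lies in the range of $S^*$, which is the range of $R$. As $R$ is self-adjoint, $f=R\,p(R)f$ for a polynomial $p$ that inverts the nonzero eigenvalues of $R$. Then $z_{j,a}=S\,p(R)f$ is readable and $\bar z_{j,a}=f$. It follows that $f\in\mathcal T_i$ for every $i$, and (3) gives (2). ∎

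Iterating conditional expectation operators in this way is in the spirit of Samet (1998). From now on, $d$ is a delay that works for all the $z_{j,a}$.

### 5.2 Monotone Values

For $x\in\Theta_i$, call the function $v_j(a,x,\cdot)$ on $\Theta_{-i}$ the *$(j,a)$-section* of $x$. Values are *monotone* if, for all $i$, $j$ and $a$, the $(j,a)$-sections of $i$'s types are totally ordered pointwise. The order may depend on $j$ and $a$.

This class contains all values that are monotone in scalar types, including the example of Nath et al. (2011). It also contains all values that are additively separable in multidimensional types, the form studied by Jehiel and Moldovanu (2001).

**Theorem 2** *In a persistent market with monotone values, $G(\delta)=W^{FB}(\delta)$ for every $\delta\in(0,1)$. If there are at least three agents, then for every $\varepsilon>0$ some solvable, budget balanced mechanism has welfare at least $W^{FB}(\delta)-\varepsilon$.*

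**Proof:** *Step 1: summaries reveal sections.* Fix $i$, $j$ and $a$. Let $\beta$ be $i$'s belief about $\theta_{-i,t}$ given $h_i^{2t-2}$. It has full support and does not change when she observes $\theta_{i,t}$. Her forecast of $v_j(a,\theta_t)$ is then $\beta\cdot v_j(a,\theta_{i,t},\cdot)$. By (2), this is a function of $c_i^{2t-1}$.

By (S1), the law of this forecast given $h_i^{2t-2}$ is a function of $c_i^{2t-2}$. So is its support, which is
$$\Phi=\{\beta\cdot v_j(a,x,\cdot):x\in\Theta_i\}.$$
By monotonicity, distinct sections give distinct elements of $\Phi$, in the same order. The rank of the forecast in $\Phi$ therefore identifies the section of $\theta_{i,t}$.

*Step 2: summaries suffice for optimal control.* Let $\mathcal K_i$ be the algebra of functions $g$ on $\Theta_i$ such that $g(\theta_{i,t})$ is a function of $c_i^{2t-1}$ for all $t$. Call its atoms *classes*. By Lemma 1(a), $\mathcal K_i$ is closed under every $F_i^a$.

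The functions of the class profile are thus closed under every $F^a$, and they are closed under maxima. They include every $v_j(a,\cdot)$, since by Step 1 changing one type within its class leaves $v_j$ unchanged. By backward induction, some first-best policy $(\pi_t)_{t\le T}$ for $T$ rounds depends only on the current classes. It is a $c$-policy. Letting $T\to\infty$ and applying Theorem 1 gives $G=W^{FB}$.

*Step 3: a budget balanced base mechanism.* Let $\hat\theta_{i,t}$ be a representative of the class shown by $i$'s report. The base mechanism secretly chooses one of two branches.

With probability $1-\eta$ it sets $a_t=\pi_t(\hat\theta_t)$ for $t\le T$ and uses the balanced team payments of Athey and Segal (2013), defined as follows. Let $\Psi_{i,t}(\theta)$ be the expectation of $\sum_{u=t}^T\delta^{u-1}\sum_{j\ne i}v_j(a_u,\theta_u)$ under $\pi$, starting from $\theta_t=\theta$. This depends only on classes. Agent $i$ receives
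$$\gamma_{i,t}=\mathbb E\,\Psi_{i,t}(\hat\theta_{i,t},\theta'_{-i})-\mathbb E\,\Psi_{i,t}(\theta'),\qquad\theta'\sim F(\cdot\mid a_{t-1},\hat\theta_{t-1}),$$
financed equally by the others. For $t=1$, $\theta'$ is drawn from the prior.

With probability $\eta$ it makes an *inspection*, checking one agent against another's realized value as in Mezzetti (2007). By invertibility and the Cayley–Hamilton theorem, the identity operator can be written as $\sum_{m=d}^{d'}\lambda_m(F^\emptyset)^m$. Draw $t\le T$, distinct agents $i$ and $j$, an allocation $a$, and $m\in\{d,\dots,d'\}$, all uniformly. Allocate uniformly at random before round $t$, idle for $m$ rounds, and then choose $a$. Read $z_{j,a}$ from $j$'s report and put $Z=(d'-d+1)\lambda_mz_{j,a}$. If $j$ is truthful then, averaging over $m$,
$$\mathbb E[Z\mid h^{2t-1}]=v_j(a,\theta_t).$$
Agent $i$ pays $\Lambda(\hat f-Z)^2$ to a third agent, where $\hat f$ is the forecast of $v_j(a,\theta_t)$ implied by her report at stage $2t-1$.

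This mechanism has length $T+d'$ and is budget balanced.

*Step 4: truthfulness.* Suppose all agents except $i$ are truthful. In an inspection, her reports affect her payoff only through her own fine. If her pure strategy ever implies a wrong forecast of another agent's value in a round $t\le T$, her expected fine increases by at least a fixed positive multiple of $\Lambda$. For large $\Lambda$, every such deviation is unprofitable.

Consider a strategy whose implied forecasts are all correct. It does not change her fine. Her report at stage $2t-2$ implies a set $\hat\Phi$, and her next implied forecast must lie in $\hat\Phi$. Every element of the true set $\Phi$ occurs with positive probability, so $\Phi\subseteq\hat\Phi$. Both sets have one element per distinct section, so they are equal. The ranks agree, and she therefore reports her true $(j,a)$-section for all $j\ne i$ and all $a$. Hence
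$$v_j(a,\hat\theta_t)=v_j(a,\theta_t)\qquad(j\ne i).\tag{5}$$

In the first branch, given the past, the others' current classes follow the kernel used in $\gamma$ and are independent of $\hat\theta_{i,t}$. Thus $\mathbb E\gamma_{j,t}=0$ for $j\ne i$, while
$$\mathbb E\gamma_{i,t}=\mathbb E\big[\Psi_{i,t}(\hat\theta_t)-(F^{a_{t-1}}\Psi_{i,t})(\hat\theta_{t-1})\big],$$
with the last term replaced by a constant when $t=1$. By the recursion for $\Psi$, the sum over $t$ is $\mathbb E\sum_{t\le T}\delta^{t-1}\sum_{j\ne i}v_j(a_t,\hat\theta_t)$ minus a constant. By (5), her payoff is the $T$-round welfare minus a constant, and true reporting maximizes it.

The base mechanism is therefore truthful. Take $T$ large and $\eta$ small, and apply Proposition 1. ∎

### 5.3 Arbitrary Values

Without monotonicity, a stable summary can conceal information that matters, for instance the labels of the types. We show that in task markets the controller eventually learns enough to do without it.

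A market is a *task market* if the following hold.

- Each agent is a *resource*, whose $v_i$ depends on no type but her own, or an *owner*, whose $v_j$ is an arbitrary function of the allocation, her own type and the resources' types.
- Realized values are independent across agents given $(a,\theta)$.
- For each $a$, the law of $V_i$ depends on $\theta$ only through $\theta_i$ and $v_i(a,\theta)$.

The last two conditions cover noiseless values, independent additive noise, and tasks that independently succeed or fail.

**Theorem 3** *In a persistent task market, $(1-\delta)\big(W^{FB}(\delta)-G(\delta)\big)\to0$ as $\delta\to1$.*

**Proof:** Fix $\varepsilon>0$. In Steps 1–3, fix any $c$-policy that chooses each allocation with conditional probability at least $\varepsilon/|A|$ in every round.

*Step 1: mature histories.* Fix a resource $i$. Let $P_a$ be the transition matrix of $\theta_{-i}$ under $a$, and let $P_w=P_{w_1}\cdots P_{w_m}$ for a sequence $w$ of allocations. For an owner $j$, let $D_{j,a,x}$ be the diagonal matrix with entries $v_j(a,x,\cdot)$. For a history $h=h_i^{2t-2}$, define a linear space of row vectors on $\Theta_{-i}$ by
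$$U(h)=\big\{\mathbb E_\alpha[\,Y\mathbf 1\{\theta_{-i,t}=\cdot\}\mid h]:\ Y\text{ a function of }c^{2t-2}\big\}.$$
Taking $Y=1$ shows that $U(h)$ contains a positive vector.

Let $h'$ extend $h$ by a round with allocation $a$ and own type $x$. A resource's new observations carry no information about the others, so $U(h')\supseteq U(h)P_a$. If the preceding $d$ rounds were idle, replacing $Y$ by $Yz_{j,a}$ also gives
$$U(h')\supseteq U(h)D_{j,a,x}P_a.\tag{6}$$

Let $\mathcal A$ be the span of the matrices $P_wD_{j,a,x}P_w^{-1}$, over all owners $j$, all $a$ and $x$, and all $w$ ending in $d$ idle rounds. The map $X\mapsto P_bXP_b^{-1}$ sends $\mathcal A$ into itself, hence onto itself. So $\mathcal A$ contains every $D_{j,a,x}$. Also, if $U\mathcal A\subseteq U$, then $UP_b\mathcal A\subseteq UP_b$.

Call $h$ *mature* if $U(h)\mathcal A\subseteq U(h)$. Fix finitely many of the above matrices that span $\mathcal A$. If $h$ is not mature, one of them satisfies $U(h)P_wD_{j,a,x}\not\subseteq U(h)P_w$. Suppose the next allocations are $w$ and then $a$, and that $i$ has type $x$ in the last of these rounds. By (6), $\dim U$ then strictly increases.

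This event takes a bounded number of rounds and has conditional probability bounded away from zero. The dimension never decreases and is at most $|\Theta_{-i}|$. So $i$ almost surely reaches a mature history. Let $\xi_i$ be the first one.

*Step 2: after maturity, $\xi_i$ and the summary determine the sections.* Take two histories of $i$ at stage $2t-1$ that extend the same $\xi_i$ and have the same summary. Let their last types be $x$ and $x'$, and let $w$ be their common allocations since $\xi_i$. For an owner $j$, put $\Delta=v_j(a,x,\cdot)-v_j(a,x',\cdot)$.

Apply (2) to the functions $Y$ defining $U(\xi_i)$. This gives $u\cdot\Delta=0$ for every $u\in U(\xi_i)P_w$. That space is invariant under $\mathcal A$ and contains a positive vector $\nu$, so it contains $u=\nu(D_{j,a,x}-D_{j,a,x'})$. Hence $\sum_{\theta_{-i}}\nu(\theta_{-i})\Delta(\theta_{-i})^2=0$, and $\Delta=0$.

Let $\xi$ be the tuple of all the $\xi_i$. It takes countably many values. Once all resources have matured, each agent's $v_i(a,\theta_t)$ is a function of $(\xi,h_i^{2t-1},c^{2t-1})$. The same is then true of the law of her realized value under $a$.

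*Step 3: the effect of $\xi$ vanishes.* We use merging of opinions (Blackwell and Dubins, 1962). Fix any agent $i$, and let $\mathcal G_t$ be generated by $(h_i^{2t-1},c^{2t-1})$. Consider the law of $(a_t,V_{i,t})$ given $\mathcal G_t$, and its law given $(\mathcal G_t,\xi)$. Their expected total variation distance equals the expected distance between the posteriors of $\xi$ before and after observing $(a_t,V_{i,t})$. This tends to zero by martingale convergence.

By Step 2, the second law equals the law given the full history $h^{2t-1}$, outside an event whose probability tends to zero. Every allocation has probability at least $\varepsilon/|A|$, so the approximation also holds conditional on $a_t=a$. The law of $\theta_{i,t+1}$ is $F_i^a(\theta_{i,t},\cdot)$ under either conditioning.

Given $\mathcal G_t$ and $a_t=a$, the mean of $V_{i,t}$ and the law of $c_i^{2t+1}$ are functions of $c^{2t-1}$, by Lemma 1(a). Given $h^{2t-1}$ and $a_t=a$, the agents' next observations are independent. We conclude that, for each $a$, both
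$$v_i(a,\theta_t)\qquad\text{and}\qquad\mathbb P(c^{2t+1}=\cdot\mid h^{2t-1},a_t=a)\tag{7}$$
are at expected distance $o(1)$ from functions of $c^{2t-1}$, the second in total variation.

Let $\mathcal K$ be the set of $g:\Theta\to\mathbb R$ with
$$\mathbb E\,\big|g(\theta_t)-\mathbb E[g(\theta_t)\mid c^{2t-1}]\big|\to0.$$
It is a linear space closed under maxima. By (7) it contains every $v_i(a,\cdot)$.

It is also closed under each $F^a$. Let $g\in\mathcal K$ and $\hat g=\mathbb E[g(\theta_{t+1})\mid c^{2t+1}]$. Since $a$ has probability at least $\varepsilon/|A|$, the variable $(F^ag)(\theta_t)$ is at $L^1$ distance $o(1)$ from $\mathbb E[\hat g\mid h^{2t-1},a_t=a]$. By (7), the latter is at distance $o(1)$ from a function of $c^{2t-1}$.

Being finite-dimensional, $\mathcal K$ is closed under limits. By value iteration it contains the first-best action values $Q_\delta(\cdot,a)$, for all $\delta$ and $a$.

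*Step 4: the policy.* In a finite Markov decision process, the set of optimal actions at each state is the same for all $\delta$ in some interval $[\delta_0,1)$ (Blackwell, 1962). Let the controller allocate uniformly at random with probability $\varepsilon$, and otherwise maximize $\mathbb E[Q_{\delta_0}(\theta_t,a)\mid c^{2t-1}]$. This is well defined, since the posterior given $c^{2t-1}$ is the same under all $c$-policies. By Step 3, the allocation is suboptimal with probability at most $\varepsilon+o(1)$ as $t\to\infty$.

The loss of this policy relative to the first best is
$$\sum_t\delta^{t-1}\,\mathbb E\big[\max_aQ_\delta(\theta_t,a)-Q_\delta(\theta_t,a_t)\big].$$
Because transitions are positive, the gaps are bounded by a constant $C$ independent of $\delta$. Hence $\limsup_{\delta\to1}(1-\delta)(W^{FB}-W_c)\le C\varepsilon$. Let $\varepsilon\to0$ and apply Theorem 1. ∎

## 6 Examples

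Three examples show the role of the hypotheses. In each, the controller either trades or idles, and values are noiseless. Types start independent and uniform. In every round each type is kept with probability $\lambda<1$ and otherwise redrawn uniformly.

**Persistence is needed:** A resource has quality $\theta_1\in\{-1,1\}$ and cost $1$. The owner has a single type and value $1+\theta_1$. Then $W^{FB}=1/(2(1-\delta))$. If $\lambda=0$, the summary recording only allocations is stable, so $G=0$: every mechanism has an equilibrium with no gains from trade. For every $\lambda>0$, Theorem 2 gives $G=W^{FB}$.

**Theorem 2 needs monotonicity:** Two resources have types in $\{-1,1\}$ and cost $1/2$ each. The owner's value is $1+\theta_1\theta_2$. Let the owner's summary be her whole history, and let each resource report her history only up to one global sign. Reversing all types of both resources preserves probabilities, values and summaries, so this summary is stable. It reveals nothing in round 1. Hence $G\le W^{FB}-1/2$, although Theorem 3 applies when $\lambda>0$.

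**Theorem 3 does not extend to all persistent markets:** Two agents have types in $\{1,2,3\}$. Trade gives values $(3,-1)$ if the types agree, which we call a success, and $(1,-3)$ otherwise.

Let each agent summarize her history up to relabeling of types. She may switch to a new relabeling after each success, provided it agrees with the old one on her current type. Both agents have the same type at a success, so any such relabeling can be applied to both of them. This preserves probabilities, values and summaries, so the summary is stable.

After a success, both types change with probability $\zeta=4(1-\lambda)^2/9$. The summaries then do not show whether the new types agree, and the controller gets $0$ in expectation instead of $1$. If round $t$ is a success with probability $p\le1/3$, the losses in rounds $t$ and $t+1$ total at least $2(1/3-p)+\zeta p\ge\zeta/3$. The loss per round does not vanish.

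| Market | Guarantee is first best at every $\delta$ | Loss per round vanishes as $\delta\to1$ |
|---|---|---|
| Types redrawn in each round | not always | not always |
| Persistent, monotone values | always | always |
| Persistent task market | not always | always |
| Persistent, unrestricted | not always | not always |

Table 1: What can be guaranteed in every equilibrium.

## 7 Conclusions and Future Work

We have studied dynamic markets with interdependent values without assuming that indifferent agents tell the truth or that agents play a favorable equilibrium. The conclusions are as follows.

- The welfare that can be guaranteed is exactly that of a controller who observes the summary $c^*$.
- Persistence makes realized values recoverable from agents' own preferences. With monotone values, this brings the unique equilibrium arbitrarily close to efficiency, with a balanced budget for three or more agents.
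- In persistent task markets, patience can replace monotonicity.

Our mechanisms use the common prior and keep messages confidential. Constant transfers can divide the surplus so that everyone is willing to join ex ante. We do not obtain the within-period ex-post incentive and participation properties of Nath et al. (2011), or their payment consistency. It is open which of these can be combined with a unique equilibrium, and how small the messages and payments can be made. It is also open whether Theorem 3 extends to mutual interdependence when the noise in values is independent and has full support, which would exclude the last example.

## References

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 60:993–1008, 1992a.

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: incomplete information. Working paper, 1992b.

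S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 81:2463–2485, 2013.

G. M. Becker, M. H. DeGroot, and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science*, 9:226–232, 1964.

D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 78:771–789, 2010.

D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33:719–726, 1962.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33:882–886, 1962.

G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78:1–3, 1950.

E. Csóka. A robust efficient dynamic mechanism. arXiv:2110.15219, 2021.

J. F. Escobar and J. Toikka. Efficiency in games with Markovian private information. *Econometrica*, 81:1887–1934, 2013.

D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory*, 31:251–268, 1983.

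W. He and J. Li. Efficient dynamic mechanisms with interdependent valuations. *Games and Economic Behavior*, 97:166–173, 2016.

P. Jehiel and B. Moldovanu. Efficient design with interdependent valuations. *Econometrica*, 69:1237–1259, 2001.

J. Lee and H. Sabourian. Efficient repeated implementation. Working paper version, September 2009.

H. Liu. Efficient dynamic mechanisms in environments with interdependent valuations: the role of contingent transfers. *Theoretical Economics*, 13:795–829, 2018.

C. Mezzetti. Mechanism design with interdependent valuations: efficiency. *Econometrica*, 72:1617–1626, 2004.

C. Mezzetti. Mechanism design with interdependent valuations: surplus extraction. *Economic Theory*, 31:473–488, 2007.

S. Nath and O. Zoeter. A strict ex-post incentive compatible mechanism for interdependent valuations. *Economics Letters*, 121:321–325, 2013.

S. Nath, O. Zoeter, Y. Narahari, and C. R. Dance. Dynamic mechanism design for markets with strategic resources. In *Conference on Uncertainty in Artificial Intelligence*, 2011.

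S. Nath, O. Zoeter, Y. Narahari, and C. R. Dance. Dynamic mechanism design with interdependent valuations. arXiv:1506.07631, 2015.

A. Penta. Robust dynamic implementation. *Journal of Economic Theory*, 160:280–316, 2015.

L. Renou and T. Tomala. Approximate implementation in Markovian environments. *Journal of Economic Theory*, 159:401–442, 2015.

D. Samet. Iterated expectations and common priors. *Games and Economic Behavior*, 24:131–141, 1998.
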